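# Coverage from Failure: A Short Proof of the Submodular Coverage Bound in Generative Flow Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward of a Generative Flow Network (GFN) is submodular, the rewards seen along sampled trajectories give upper bounds on objects that were never sampled. The main theorem of Larouche and Durand (2026) is a lower bound on the probability that a given object receives such a bound. We give a simpler proof, with the same constants and the same range of parameters. The proof applies one union bound to the event that the object is *not* covered, then factors a difference of powers. It needs no Bonferroni inequality, no estimate of pairwise overlaps and no calculus, and it yields a stronger inequality along the way. A small change to the argument gives the coverage probability exactly.

## 1 Introduction

GFNs build objects step by step and are trained to output each object with probability proportional to its reward [2]. Reward queries can be costly, so it is useful when one query says something about many objects. Larouche and Durand [1] observed that this happens for submodular rewards, where three observed values can bound an unobserved one from above. Their method, SUBo-GFN, trains on these bounds.

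The guarantee behind the method is their Theorem 4.1, which bounds from below the probability that a fixed object is *covered* by an upper bound after $m$ uniform trajectories. An object can be covered through any of its parents. These possibilities overlap, so a lower bound on their union has to control the overlaps. We bound the probability of failure from above instead, and overlaps can then be ignored.

**Contributions** We give a short, self-contained proof of the coverage theorem of [1] (Theorem 4.1, proved in Appendix A.1) and recover its consequence for expected coverage (Corollary 4.1). As a complement, which the short proof does not use, we compute the coverage probability in closed form (Theorem 4.2).

## 2 Related Works

**Coverage in GFNs** The only earlier proof that we know of is in Appendix A.1 of [1]. After its preliminaries, it has three stages:

1. The probability of coverage through one parent is bounded from below using $m$ disjoint sub-events (their Lemma A.4).
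2. The probability of coverage through two parents is bounded from above using inclusion–exclusion and a double integral (their Lemma A.5).
3. The two estimates are combined by the second-order Bonferroni inequality.

A union bound over pairs of trajectories could replace the integral, but all three stages would remain. Our proof replaces them with a single probabilistic inequality whose terms are computed exactly. From [1] we keep the sufficient condition for coverage and the elementary probabilities of visiting or missing a state. Both are derived again below.

**Submodular Upper Bounds** Bounding a submodular function by marginal gains at smaller sets goes back to Nemhauser, Wolsey and Fisher [3]; see also the modular upper bounds used by Iyer and Bilmes [4]. Those inequalities are deterministic. The question here is how often random trajectories reveal the values needed to evaluate one.

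## 3 Problem Setting

We use the model of [1]. Let $\mathcal A$ be a set of $N$ actions. A *state* is a subset of $\mathcal A$ with at most $C$ elements, and $\mathcal X$ is the set of *terminating* states, which have exactly $C$ elements. A *trajectory* is a chain
$$\emptyset=s_0\subset s_1\subset\dots\subset s_C,\qquad |s_i|=i,$$
and it *visits* the states $s_0,\dots,s_C$. The *parents* of $x\in\mathcal X$ are the $C$ states $x\setminus\{a\}$ with $a\in x$.

**Assumption 3.1 (Uniform collection).** We have $2\le C\le N$ and $m\ge2$, and $m$ trajectories are drawn independently and uniformly from the set of all trajectories.

This combines Assumptions 4.1 and 4.2 of [1]. Let $\mathcal D$ be the set of states visited by at least one of the $m$ trajectories, and put
$$p:=\binom{N}{C-1}^{-1},\qquad u:=\frac1N,\qquad P_m:=1-(1-u)^{m-1}.$$
Our $p$ is written $P_p$ in [1].

## 4 Submodular Upper Bounds

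If the reward $R$ is submodular, then for $a\in x$ and $s\subsetneq x\setminus\{a\}$,
$$R(x)\le R(x\setminus\{a\})+R(s\cup\{a\})-R(s).$$
Coverage asks that the three states on the right have all been visited. It does not depend on the values of $R$.

**Definition 4.1 (Coverage [1]).** The state $x\in\mathcal X$ is *covered* on the event
$$B_x(m):=\bigl\{\exists\,a\in x,\ \exists\,s\subsetneq x\setminus\{a\}:\ \ x\setminus\{a\},\ s,\ s\cup\{a\}\in\mathcal D\bigr\}.$$
We write $\kappa(m)$ for the number of covered states in $\mathcal X$, and $\kappa_u(m)$ for the number in $\mathcal X\setminus\mathcal D$.

### 4.1 Expected Coverage

The bound (2) below is Theorem 4.1 of [1].

**Theorem 4.1 (Probability of coverage).** *Under Assumption 3.1, every $x\in\mathcal X$ satisfies*
$$\mathbb P(B_x(m))\ \ge\ L:=1-(1-Cp)^m-C\bigl[(1-u)^m-(1-u-p)^m\bigr],\tag{1}$$
*and consequently*
$$\mathbb P(B_x(m))\ \ge\ Cmp(1-p)^{m-1}P_m-\binom C2m(m-1)p^2.\tag{2}$$

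*Proof sketch.* If $x$ is not covered, then either no parent was visited, or some parent $x\setminus\{a\}$ was visited while $\{a\}$ was not. A union bound gives (1). Factoring the two differences of $m$-th powers in $L$ gives (2). The complete proof is in Appendix A.1.

The two subtracted terms in (1) correspond to the two ways of failing. Both vanish as $m\to\infty$, so $L$ tends to $1$, whereas the right side of (2) tends to $-\infty$.

**Corollary 4.1 (Expected coverage [1]).** *Under Assumption 3.1,*
$$\mathbb E[\kappa(m)]\ge m(N-C+1)\Bigl((1-p)^{m-1}P_m-\tfrac12(C-1)(m-1)p\Bigr)$$
*and $\mathbb E[\kappa_u(m)]\ge\max\{0,\mathbb E[\kappa(m)]-m\}$.*

*Proof.* Sum (2) over $x\in\mathcal X$ and use $\binom NC\,Cp=N-C+1$. For the second claim, $\mathcal D$ contains at most $m$ terminating states, so $\kappa_u(m)\ge\max\{0,\kappa(m)-m\}$. ∎

### 4.2 Exact Coverage

The bound (1) uses only the singleton $\{a\}$ to reveal a marginal gain of $a$. Any proper subset of $x$ containing $a$ would serve. Allowing all of them changes one parameter in (1) and turns it into an equality.

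**Theorem 4.2 (Exact probability of coverage).** *Under Assumption 3.1, let $q:=(1-p)/(N-C+1)$. Every $x\in\mathcal X$ satisfies*
$$\mathbb P(B_x(m))=1-(1-Cp)^m-C\bigl[(1-q)^m-(1-q-p)^m\bigr].$$

*Proof sketch.* Visiting two different parents always covers $x$. The ways of failing are therefore disjoint, and their probabilities add. The complete proof is in Appendix A.2.

Multiplying by $\binom NC$ gives $\mathbb E[\kappa(m)]$ exactly. For $C=2$ we have $q=u$, so (1) is already an equality. For $N=4$, $C=3$, $m=2$, the bound (2) is $1/24$, the bound (1) is $1/12$, and the true probability is $1/4$.

## 5 Conclusion

The coverage theorem of Larouche and Durand follows from one union bound on failure and one algebraic identity. Failure is easier to handle than coverage because an uncovered state has at most one visited parent.

**Limitations and Future Work** As in [1], the trajectories are independent and uniform. A policy that is updated during collection is outside our analysis. The results concern whether an upper bound is available, and say nothing about how close it is to the reward.

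## AI Use Statement

This paper, including its proofs, was written by an AI system. The proofs have not been checked with a proof assistant.

## References

[1] A. Larouche and A. Durand. Signal from Structure: Exploiting Submodular Upper Bounds in Generative Flow Networks. arXiv:2601.21061, 2026. Numbering refers to the version available in January 2027.

[2] E. Bengio, M. Jain, M. Korablyov, D. Precup and Y. Bengio. Flow Network based Generative Models for Non-Iterative Diverse Candidate Generation. *NeurIPS*, 2021.

[3] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14:265–294, 1978.

[4] R. Iyer and J. Bilmes. Algorithms for Approximate Minimization of the Difference Between Submodular Functions, with Applications. *UAI*, 2012. arXiv:1207.0560.

## A Proofs

### A.1 Proof of Theorem 4.1

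**The union bound.** By symmetry, the state $s_i$ of a uniform trajectory is a uniform $i$-subset of $\mathcal A$. A trajectory therefore visits a given parent with probability $p$ and a given singleton with probability $u$. Being a chain, it visits at most one parent of $x$, and at most one of the disjoint nonempty sets $\{a\}$ and $x\setminus\{a\}$. In particular, $Cp\le1$ and $u+p\le1$.

If $x\setminus\{a\}$ and $\{a\}$ both lie in $\mathcal D$, then $x$ is covered, with $s=\emptyset$. So if $x$ is not covered, one of the following $C+1$ events occurs:

- No parent of $x$ lies in $\mathcal D$. This has probability $(1-Cp)^m$.
- For a given $a\in x$, we have $\{a\}\notin\mathcal D$ and $x\setminus\{a\}\in\mathcal D$. This has probability $(1-u)^m-(1-u-p)^m$, which is the probability of missing $\{a\}$ minus that of missing both sets.

The union bound gives (1).

**The factorization.** Apply the identity
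$$y^k-z^k=(y-z)\sum_{j=0}^{k-1}y^{k-1-j}z^j\qquad(\text{with }0^0=1)$$
to both differences of $m$-th powers in $L$:
$$L=Cp\sum_{j=0}^{m-1}\Bigl[(1-Cp)^j-(1-u)^{m-1-j}(1-u-p)^j\Bigr].$$
The identity also shows that $y^j-z^j\le j(y-z)$ for $0\le z\le y\le1$, so
$$(1-Cp)^j\ge(1-p)^j-j(C-1)p.$$
Since $0\le1-u-p\le(1-u)(1-p)$,
$$(1-u)^{m-1-j}(1-u-p)^j\le(1-u)^{m-1}(1-p)^j.$$
Substituting both bounds, and then using $(1-p)^j\ge(1-p)^{m-1}$, we get
$$L\ \ge\ Cp\sum_{j=0}^{m-1}\Bigl[(1-p)^jP_m-j(C-1)p\Bigr]\ \ge\ Cmp(1-p)^{m-1}P_m-\binom C2m(m-1)p^2.$$
This proves (2). ∎

### A.2 Proof of Theorem 4.2

Say that a trajectory *supports* $a\in x$ if it visits a state $t$ with $a\in t\subsetneq x$.

**Coverage in terms of support.** The state $x$ is covered if and only if, for some $a\in x$, the parent $x\setminus\{a\}$ lies in $\mathcal D$ and some collected trajectory supports $a$. For the forward direction, take $t=s\cup\{a\}$ in Definition 4.1. Conversely, a trajectory that supports $a$ through $t$ adds $a$ in some step $s\to s\cup\{a\}\subseteq t$. Both ends of this step lie in $\mathcal D$, and $s\subsetneq x\setminus\{a\}$.

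**The failures are disjoint.** Let $U_a$ be the event that $x\setminus\{a\}\in\mathcal D$ and no collected trajectory supports $a$. A trajectory that visits any other parent of $x$ supports $a$. Hence, on $U_a$, the only visited parent is $x\setminus\{a\}$, and $x$ is not covered. The complement of $B_x(m)$ is thus the disjoint union of the $C$ events $U_a$ and the event that no parent is visited. The last event has probability $(1-Cp)^m$.

**The probability of $U_a$.** Generate a uniform trajectory from the first $C$ entries of a uniformly random ordering of $\mathcal A$. Let $T$ be the set of entries up to and including $a$, so that the trajectory supports $a$ exactly when $T\subsetneq x$.

- We have $T\subseteq x$ exactly when $a$ precedes all $N-C$ elements outside $x$. This has probability $1/(N-C+1)$.
- We have $T=x$ exactly when the first $C-1$ entries form $x\setminus\{a\}$ and the next entry is $a$. This has probability $p/(N-C+1)$.

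A trajectory therefore supports $a$ with probability $q$. It cannot both support $a$ and visit $x\setminus\{a\}$, since this parent is incomparable with every $t$ satisfying $a\in t\subsetneq x$. It follows that
$$\mathbb P(U_a)=(1-q)^m-(1-q-p)^m.$$
Subtracting the $C+1$ failure probabilities from $1$ proves the theorem. ∎
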